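\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newcommand{\E}{\mathbb E}
\newcommand{\Kr}{K_{\mathrm{rob}}}
\newcommand{\Kc}{K_{\mathrm{cas}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Who Pays for a Connected Public Good\\ When Others May Withdraw?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A connected public good is produced by the largest connected group of active
players, benefits everyone, and is paid for by active players alone.
\citet{Angulo2026} shows that $N$ players on a path can sustain a bill of about
$N^2/4$ unit benefits in Nash equilibrium, against $N$ on the complete network.
How much of this advantage survives a small doubt about who will participate?
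We let rare types be committed to an action and optimize over all nonnegative,
budget-balanced rules for dividing the bill. On every connected network, the
largest bill that resists cascades of profitable deviations is
$(1+o(1))N/\ln N$, and equal division attains it asymptotically. Under the
Kajii--Morris test, which asks only that some nearby equilibrium survive, the
same formula holds on trees, on complete networks, and on chordal networks with
cliques of size $N^{o(1)}$. On any connected network, if the bill exceeds
$N(\ln N+2)$, there are arbitrarily small perturbations in which nobody
participates in any equilibrium under any rule. None of these bounds assumes
strategic complementarities.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A thousand volunteers run a chain of radio relays along a valley. The service is
worth one unit to each of them for every relay in the longest working stretch,
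but only those who keep a relay switched on share the operating bill.
\citet{Angulo2026} shows that no arrangement raises more money than this fragile
one. A volunteer near the middle would halve the service by quitting, so she
accepts a large charge, and the chain can sustain a bill of $250{,}500$ units.
If every relay could reach every other, the limit would be $1{,}000$. Both
figures assume that each volunteer is sure the others will stay. Suppose instead
that, very rarely, somebody has to switch off, and that nobody knows exactly
what the others have heard. A volunteer who stays may now be among the last few
left with the whole bill. How large a bill can the group still bear? Who should
pay it, and does the network still help?

These questions arise whenever a shared system has a fixed cost that does not
shrink with its membership. The institution has a powerful instrument, because
it can announce a different division of the bill for every group that might
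turn out. It can protect the players who are most likely to leave and charge
those who have the most to lose. Angulo characterizes the groups that some such
announcement makes an equilibrium, and leaves equilibrium selection open.

We study that problem in the same game, with the same freedom to divide the
bill. For the thousand volunteers, the largest bill that can be protected
against a cascade of withdrawals lies between $133$ and $273$, however the
relays are connected. Equal shares already secure $133$.

\subsection{Summary of contributions}
\label{subsec:contributions}

We perturb the game by adding rare types who are committed to an action, and we
apply two tests. A group is \emph{cascade-proof} if no sequence of profitable
individual switches turns a rare commitment into a frequent departure from the
group. It is \emph{robust} if every small perturbation has some equilibrium in
which the group almost always forms. Let $b$ be the value of one unit of output,
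and let $H_N=1+\frac12+\dots+\frac1N$. On every connected network, equal
division makes full participation pass both tests at any bill below $bN/H_N$
(Proposition~\ref{prop:equal}).

Our first main result shows that this simple rule cannot be improved to first
order. On every connected network, the largest bill at which some rule makes
some nonempty group cascade-proof is
\[
 \frac{bN}{\ln N}\left(1+O\!\left(\frac{\ln\ln N}{\ln N}\right)\right)
\]
(Theorem~\ref{thm:cascade}). Nash equilibrium lets many players each treat the
same output as depending on their own decision. Along a sequence of withdrawals,
each unit of output is lost only once, while the bill falls again on every group
that remains.

A cascade need not end in an equilibrium. A rule might induce those who left to
return, and players might coordinate on making some of their number
indispensable. Our other two main results therefore consider all equilibria. On
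every connected network, a bill above $bN(H_N+1)$ admits arbitrarily small
perturbations in which nobody ever participates (Theorem~\ref{thm:general}). On
trees, complete networks, and chordal networks with cliques of size $N^{o(1)}$,
the same collapse occurs at the sharp threshold $(1+o(1))bN/\ln N$
(Theorem~\ref{thm:chordal}). This class includes the path. In both theorems one
perturbation defeats every rule, even a rule chosen with knowledge of the
perturbation.

Architecture retains a second-order effect, and its direction changes. For large
$N$, the star has a strictly larger cascade-proof capacity than the path
(Proposition~\ref{prop:star}). The share of gross social benefit that can be
financed under either test tends to zero uniformly over networks
(Corollary~\ref{cor:welfare}). Under Nash equilibrium the best share tends to
one quarter.

\subsection{Related work}
\label{subsec:related}

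The participation game and its Nash capacity are due to \citet{Angulo2026}.
Earlier work shows that voluntary provision can depend delicately on each person
being decisive \citep{DixitOlson2000}. With independent private information,
total influence on a collective decision is at most of order $\sqrt N$
\citep{MailathPostlewaite1990,AlNajjarSmorodinsky2000}. Our perturbations have
arbitrarily small probability but correlated signals. In
Theorem~\ref{thm:general} they cap the bill at $H_N+1$ times one person's value
for the whole good.

Our robustness test is that of \citet{KajiiMorris1997}, in the version with
committed types used by \citet{Ui2001}. Our cascade test adapts contagion and
uninvadability in local interaction games \citep{Morris2000,OyamaTakahashi2015}.
The positive results apply the potential methods of \citet{Ui2001} and
\citet{MorrisUi2005}, which \citet{MorrisUi2026} extend to games of incomplete
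information. The perturbations follow \citet{Rubinstein1989} and
\citet{CarlssonVanDamme1993}. The closest impossibility result is that of
\citet{OyamaTakahashi2020}, who show that a monotone potential is necessary for
robustness in generic binary-action supermodular games. Passing from weights on
players to a lottery over orders, as we do in Lemma~\ref{lem:lottery}, is the
duality behind their result and behind sequential obedience in
\citet{MorrisOyamaTakahashi2024}. Those equilibrium results do not cover our
game, which need not be supermodular. Relays on parallel routes are substitutes,
and a rule may raise one player's charge when another enters.
Theorems~\ref{thm:general} and~\ref{thm:chordal} use different arguments.

Harmonic numbers are familiar in cost sharing through the potential for equal
division \citep{Rosenthal1973,AnshelevichEtAl2008}.
\citet{MoulinShenker2001} establish a welfare optimality property of Shapley
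shares for excludable services. Exponential clocks appear in the theory of
weighted Shapley shares \citep{KalaiSamet1987,ChenEtAl2010}, and we use them to
bound arbitrary rules. When a principal seeks a unique equilibrium, treating
identical agents differently can be valuable \citep{Segal2003,Winter2004}. Under
our cascade test, unequal treatment brings only a vanishing relative gain.

\section{The model}
\label{sec:model}

The $N\geq3$ players are the vertices of a connected graph $G=(V,E)$. They
decide simultaneously whether to be active. If $A$ is the \emph{active set},
output $L(A)$ is the number of vertices in a largest component of $G[A]$, and
$L(\varnothing)=0$. Thus $L$ is nondecreasing and $L(A)\leq|A|$. Each of the $N$
players receives $bL(A)$, where $b>0$.

Whenever $A\ne\varnothing$, its members owe a bill $C>0$. A \emph{cost-division
rule}, announced in advance, specifies charges $c_i(A)\geq0$ with
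$\sum_{i\in A}c_i(A)=C$ for every nonempty $A$. Inactive players pay nothing.
For $i\in A$, the \emph{withdrawal responsibility} and the gain from being
active are
\[
 r_i(A)=L(A)-L(A\setminus\{i\}),\qquad g_i(A)=br_i(A)-c_i(A).
\]
Every gain lies in $[-C,bN]$. \citet{Angulo2026} shows that some rule makes $V$
a Nash equilibrium exactly when $C\leq b\sum_ir_i(V)$. The sum ranges from $N$
on the complete network to $\lfloor(N+1)^2/4\rfloor$ on the path.

An \emph{$\varepsilon$-perturbation} gives each player a countable set of types
and draws a type profile from a common prior. Each player observes only her own
type, and types of probability zero are discarded. A type is either
\emph{normal}, with the payoffs above, or \emph{committed} to a specified
action. The probability that anyone is committed is at most $\varepsilon$.
Charges continue to depend only on the active set. An equilibrium is a Bayesian
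Nash equilibrium, possibly mixed.

Fix a rule and a target $A$. The \emph{initial profile} makes a normal type
active exactly when her player belongs to $A$. A \emph{cascade} is a finite
sequence of switches from this profile. At each step one normal type enters or
withdraws, and strictly raises her expected payoff against the current profile.
The target is
\begin{itemize}
\item \emph{cascade-proof} if, for every $\delta>0$, there is $\varepsilon>0$
such that every cascade in every $\varepsilon$-perturbation ends at a profile
whose active set is $A$ with probability at least $1-\delta$;
\item \emph{robust} if, for every $\delta>0$, there is $\varepsilon>0$ such that
every $\varepsilon$-perturbation has an equilibrium whose active set is $A$ with
probability at least $1-\delta$.
\end{itemize}
The \emph{cascade-proof capacity} $\Kc(G)$ is the supremum of the bills at which
some rule makes some nonempty target cascade-proof. The \emph{robust capacity}
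$\Kr(G)$ is defined in the same way.

We say that provision \emph{unravels} at $C$ if, for every $\varepsilon>0$,
there is a finite $\varepsilon$-perturbation in which, under every rule and in
every equilibrium, nobody is ever active. No nonempty target is robust at such a
bill. Throughout, $H_k=\sum_{j=1}^k1/j$ and $H_0=0$. The ratio $k/H_k$ increases
with $k\geq1$.

\section{Results}
\label{sec:results}

\subsection{What equal division can finance}
\label{subsec:equal}

We begin with a sufficient condition. Its robustness conclusions follow
\citet{Ui2001} and \citet{MorrisUi2005}. We include the argument because it also
controls cascades.

\begin{lemma}[Potential test]
\label{lem:potential}
Let $\Phi$ be a function on active sets whose unique maximizer is $V$, and let
$\lambda_i>0$ for every $i$. Then $V$ is robust and cascade-proof if either
\begin{itemize}
\item[(a)] $\lambda_ig_i(A)=\Phi(A)-\Phi(A\setminus\{i\})$ whenever $i\in A$, or
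\item[(b)] $\lambda_ig_i(A)\geq\Phi(B)-\Phi(B\setminus\{i\})$ whenever
$i\in B\subseteq A$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix an $\varepsilon$-perturbation. Call a pure profile \emph{good} if its
expected value of $\Phi$ is at least that of the initial profile. Under a good
profile, the active set differs from $V$ with probability at most
\[
 \varepsilon\,\frac{\Phi(V)-\min_A\Phi(A)}{\Phi(V)-\max_{A\ne V}\Phi(A)}.
\]
The pure profiles form a compact space on which $\E\Phi$ is continuous. Hence
$\E\Phi$ has a maximizer $\sigma$, and $\sigma$ is good.

Under (a), a switch is profitable exactly when it raises $\E\Phi$. Thus $\sigma$
is an equilibrium, and every cascade ends at a good profile.

Under (b), require the types active in $\sigma$ to remain active, and take an
equilibrium of the game among the other normal types. One exists because types
are countable and actions are finite. A normal type active in $\sigma$ has a
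nonnegative expected increment of $\Phi$ at $\sigma$. By (b), she is willing to
remain active. The resulting profile is an equilibrium with at least the
activity of $\sigma$. Along a cascade, consider the auxiliary profile in which
exactly the types who have been active throughout are active. It changes only
when a type withdraws for the first time. Her expected gain from activity is
then negative, so (b) shows that the auxiliary value of $\E\Phi$ rises. The
auxiliary profile stays good, and the actual profile has at least its activity.
\end{proof}

\begin{proposition}[Equal division]
\label{prop:equal}
Let $c_i(A)=C/|A|$. If $C<bN/H_N$, then full participation is robust and
cascade-proof on every connected network.
\end{proposition}

\begin{proof}
Condition (a) holds with $\lambda_i=1$ and $\Phi(A)=bL(A)-CH_{|A|}$. If $|A|=k$,
then $\Phi(A)\leq bk-CH_k$. This bound is convex in $k$, is zero at $k=0$, and
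equals $\Phi(V)>0$ at $k=N$. Hence $V$ is the unique maximizer.
\end{proof}

\subsection{How a rare commitment spreads}
\label{subsec:ladder}

All our perturbations have one form. Each player sees a common state plus a
private offset, and only extreme signals carry a commitment.

Let $\nu$ be a finitely supported distribution of offset vectors
$d\in\mathbb Z^V$. Add a common constant so that all offsets lie in
$[0,\Delta]$. Draw $\theta$ uniformly from $\{0,\ldots,\Theta\}$, independently
of $d$, and give player $i$ the type $t_i=\theta+d_i$. Types in
$[\Delta,\Theta]$ are normal, and all other types are committed to inactivity.
We call this perturbation a \emph{ladder}. Somebody is committed with
probability at most $2\Delta/(\Theta+1)$, and we choose $\Theta$ so that this is
at most $\varepsilon$.

Write $s_i(t)$ for the probability that type $t$ of player $i$ is active, with
$s_i(t)=0$ at every integer that is not a normal type. For any distribution
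$\nu$ on $\mathbb Z^V$, define
\[
 \gamma_i(t)=\E\,g_i(A),
\]
where $d$ is drawn from $\nu$, the set $A$ contains $i$, and, given $d$, it
contains each $j\ne i$ independently with probability $s_j(t+d_j-d_i)$.

\begin{lemma}[Incentives on a ladder]
\label{lem:ladder}
If $\nu$ has finite support, then $\gamma_i(t)$ is the expected gain from
activity of the normal type $t$ in its ladder. For arbitrary $\nu$ and
$\varepsilon,\eta>0$, there is a ladder that is an $\varepsilon$-perturbation
and in which every equilibrium under every rule satisfies
\[
 s_i(t)>0\quad\Longrightarrow\quad\gamma_i(t)\geq-\eta .
\]
\end{lemma}

\begin{proof}
For normal $t$, the joint probability of $t_i=t$ and the offset vector $d$ is
$\nu(d)/(\Theta+1)$. The posterior distribution of $d$ is therefore $\nu$. For
the second claim, use the ladder of a finitely supported distribution within
total variation distance $\eta/(bN+C)$ of $\nu$.
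\end{proof}

\subsection{The cascade-proof capacity of every network}
\label{subsec:cascade}

Under equal division, the charges avoided along a complete sequence of
withdrawals sum to $CH_N$, while the benefits lost sum to $bN$. The next theorem
shows that no choice of rule, target, or network changes this comparison to
first order.

\begin{theorem}[Cascade-proof capacity]
\label{thm:cascade}
For every connected network on $N$ players,
\[
 \frac{bN}{H_N}\leq\Kc(G)\leq b\min_{1\leq m\leq N}\left(m+\frac N{H_m}\right).
\]
In particular, uniformly over connected networks,
\[
 \Kc(G)=\frac{bN}{\ln N}\left(1+O\!\left(\frac{\ln\ln N}{\ln N}\right)\right).
\]
\end{theorem}

An aggregate comparison does not suffice, because a cascade must make every
player willing to leave. We therefore make the comparison for every weighting of
the players. For a target $A$ and positive weights $(\lambda_i)_{i\in A}$, write
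$\Lambda=\sum_{i\in A}\lambda_i$ and $A_x=\{i\in A:\lambda_i>x\}$.

\begin{lemma}[Withdrawal lottery]
\label{lem:lottery}
Let $A\ne\varnothing$, $\alpha\geq0$, and $\beta>0$. Suppose that for all
positive weights there is a set $S\subseteq A$, containing a player of greatest
weight, such that
\begin{equation}
 L(S\cup A_x)\leq|A_x|+\alpha\quad(x\geq0),
 \qquad
 \frac{H_{|S|}}{|S|}\sum_{i\in S}\lambda_i\geq\frac\Lambda\beta .
 \label{eq:last-group}
\end{equation}
If $C>b(\alpha+\beta)$, then for every rule and every $\varepsilon>0$ there is
an $\varepsilon$-perturbation with a cascade from the target $A$ after which
nobody is active with probability at least $1-\varepsilon$.
\end{lemma}

\begin{proof}
Fix a rule and positive weights. Let the members of $A\setminus S$ leave in
increasing order of weight. Then give each $i\in S$ an independent exponential
clock with mean $\lambda_i$, and let her leave when it rings. Write $c_i$ and
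$r_i$ for her charge and responsibility just before she leaves, and use the same
notation for the members of $A\setminus S$.

When the first member of $A_x$ leaves, the remaining set is contained in
$S\cup A_x$. Subsequent output losses are nonnegative and telescope, so
$\sum_{i\in A_x}r_i\leq L(S\cup A_x)$. Integrating over
$0\leq x<\lambda_{\max}$ gives
\begin{equation}
 \sum_{i\in A}\lambda_ir_i\leq\Lambda+\alpha\lambda_{\max}.
 \label{eq:weighted-loss}
\end{equation}

Suppose that $B\subseteq S$ remains, and put $\rho=\sum_{j\in B}1/\lambda_j$.
Player $i\in B$ leaves next with probability $1/(\lambda_i\rho)$. By budget
balance, the expected weighted charge of the next player to leave is $C/\rho$,
whatever the rule. This is $C$ times the expected wait for her departure. If
$\Gamma$ is the expected time of the last clock, then
\begin{equation}
 \E\sum_{i\in A}\lambda_ic_i\geq C\Gamma .
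 \label{eq:weighted-charge}
\end{equation}
We have $\Gamma\geq\lambda_{\max}$. Moreover,
$\Gamma=\E\max_{i\in S}\lambda_iX_i$ for independent standard exponentials
$X_i$, which is a convex and symmetric function of the weights in $S$. Replacing
these weights by their mean cannot increase it, and the maximum of $|S|$
standard exponentials has mean $H_{|S|}$. Thus $\Gamma\geq\Lambda/\beta$, and
\[
 \E\sum_{i\in A}\lambda_i(c_i-br_i)
 \geq(C-b\alpha)\Gamma-b\Lambda
 \geq\left(\frac{C-b\alpha}\beta-b\right)\Lambda .
\]

The coefficient of $\Lambda$ is positive and does not depend on the weights.
Some order attains this bound for each positive weight vector, and hence, by
continuity, for each nonnegative one. Apply the minimax theorem to the finite
game in which one side chooses an order and the other chooses a player. It gives
a lottery over orders of $A$ under which $\E(c_i-br_i)>0$ for every $i\in A$.

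Build a ladder in which $d_i$ is the position of $i$ in the random order, with
$d_i=0$ outside $A$ and $\Delta=|A|$. For $t=\Delta,\ldots,\Theta-\Delta$ in
turn, let the type $t$ of each member of $A$ withdraw, one member at a time.
When she does so, the members before her in the order have lower types and are
inactive. Those after her have types in $(t,\Theta]$ and are still active. By
Lemma~\ref{lem:ladder}, each withdrawal is strictly profitable. At the end,
nobody is active whenever $\theta\leq\Theta-2\Delta$, which has probability at
least $1-\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cascade}]
Proposition~\ref{prop:equal} gives the lower bound. For the upper bound, fix $m$
and a target with $n\geq1$ members. Let $S$ consist of the $k=\min\{m,n\}$
members of greatest weight. Then $L(S\cup A_x)\leq|A_x|+m$. The mean weight in
$S$ is at least $\Lambda/n$, and $H_k/n\geq H_m/N$. Hence
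\eqref{eq:last-group} holds with $\alpha=m$ and $\beta=N/H_m$, and
Lemma~\ref{lem:lottery} applies. Taking $m=\lceil N/\ln^2N\rceil$ gives
$H_m\geq\ln N-2\ln\ln N$ and the asymptotic formula.
\end{proof}

\subsection{Can another equilibrium save the good?}
\label{subsec:unravel}

The cascade above keeps later players active until their turn. An equilibrium
need not do so. Types with high signals could stay inactive in a pattern that
gives large responsibilities to the types just below them. The next proof limits
this possibility by making the number of players who share a signal highly
uncertain.

\begin{theorem}[Unraveling on every network]
\label{thm:general}
On every connected network, provision unravels whenever $C>bN(H_N+1)$.
Consequently,
\[
 \frac{bN}{H_N}\leq\Kr(G)\leq bN(H_N+1).
\]
\end{theorem}

\begin{proof}
Divide the players into random groups $B_0,B_1,\ldots$ as follows. If $n\geq1$
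players remain, choose $k$ uniformly from $\{1,\ldots,n\}$ and take a uniformly
random $k$-subset of them as the next group. The expected number of groups is
$H_N$, since harmonic numbers solve the recursion
$H_n=1+\frac1n\sum_{k<n}H_k$. Give every member of $B_j$ the offset $-j$, and
form the ladder.

Suppose that some equilibrium under some rule has activity. Shift the labels so
that the lowest type that is active with positive probability, over all players,
is $0$. For each $t$, let $Q_t$ contain each player $i$ with probability
$s_i(t)$, with all draws independent of one another and of the groups. When the
members of $B_j$ have type $0$, the active set is
\[
 A^j=\bigcup_{l\leq j}(B_l\cap Q_{j-l}).
\]
Each player's own draw is independent of the other players' draws, so
Lemma~\ref{lem:ladder} and equilibrium imply
\begin{equation}
 0\leq\sum_is_i(0)\gamma_i(0)
 =\E\sum_j\sum_{i\in B_j\cap Q_0}\bigl[br_i(A^j)-c_i(A^j)\bigr].
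 \label{eq:front}
\end{equation}
Condition on all the sets $Q_t$, and put $z=|Q_0|$. The sum vanishes if $z=0$.
We show that its conditional expectation is negative if $z\geq1$, an event of
positive probability.

First consider charges. The terms with $j=0$ contain the entire bill whenever
$B_0$ meets $Q_0$. The group $B_0$ is an initial segment of a random ordering of
$V$, with length uniform on $\{1,\ldots,N\}$. On average, $(N-z)/(z+1)$ players
precede the first member of $Q_0$. Thus $B_0$ misses $Q_0$ with probability at
most $1/(z+1)$. Expected charges in \eqref{eq:front} are at least $Cz/(z+1)$.

Next consider responsibilities. Condition also on $B_0,\ldots,B_{j-1}$, and
suppose that $n\geq1$ players remain. The set
$U=\bigcup_{l<j}(B_l\cap Q_{j-l})$ is now fixed. Let
\[
 f(k)=\E\,L\bigl(U\cup(B\cap Q_0)\bigr),
\]
where $B$ is a uniformly random $k$-subset of the remaining players. The
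function $f$ is nondecreasing with values in $[0,N]$. Deleting a random member
of a random $k$-subset leaves a random $(k-1)$-subset. Therefore
\[
 \E\sum_{i\in B_j\cap Q_0}r_i(A^j)
 =\frac1n\sum_{k=1}^nk\,[f(k)-f(k-1)]\leq f(n)-f(0)\leq N .
\]
Summing over groups bounds the expected responsibilities in \eqref{eq:front} by
$NH_N$. They are also at most $Nz$, because the sum has $z$ terms. Finally,
\[
 \min\{z,H_N\}\leq(H_N+1)\frac z{z+1}.
\]
The conditional expectation in \eqref{eq:front} is thus at most
$[bN(H_N+1)-C]\,z/(z+1)<0$, a contradiction. Proposition~\ref{prop:equal} gives
the lower bound on $\Kr(G)$.
\end{proof}

The unraveling argument uses only that output is nondecreasing and lies between
$0$ and $N$. It therefore applies to every such production technology, including
one that requires unanimous participation.

We can locate the threshold sharply on a class of networks that contains both
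the path and the complete network. A network is \emph{chordal} if every cycle of
length at least four has a chord. Trees are chordal. So is the network of relays
on a line in which two relays are linked when they lie within a common range.

\begin{theorem}[Sharp unraveling threshold]
\label{thm:chordal}
There is an absolute constant $N_0$ such that the following holds for
$N\geq N_0$. Let $G$ be a connected chordal network whose largest clique has
$\omega\leq\sqrt N$ members, or let $G$ be complete and put $\omega=1$. Then
provision unravels whenever
\[
 C>\frac{bN}{\ln(N/\omega)-4\ln\ln N}.
\]
Consequently, $\Kr(G)=(1+o(1))\,bN/\ln N$ on trees, on complete networks, and on
connected chordal networks with $\omega=N^{o(1)}$. Equal division attains this
capacity asymptotically.
\end{theorem}

Appendix~\ref{app:chordal} contains the proof, which has two steps. First, we
give the members of one team geometrically distributed offsets. Whatever their
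strategies, the expected number of active members can then grow only gradually
with the state. The team must pass through logarithmically many scales at which
it is too small to carry the bill. An accounting identity shows that, under any
rule, the accumulated shortfall falls on types who are supposed to be active.
Second, we order the other players so that their responsibilities stay close to
one on average, whoever is active ahead of them. This step uses chordality.

\subsection{What remains of network architecture?}
\label{subsec:star}

Theorem~\ref{thm:cascade} leaves room for a relative gain of order
$\ln\ln N/\ln N$ over equal division. The star achieves a gain of this order,
and the path does not.

\begin{proposition}[The star outperforms the path]
\label{prop:star}
The complete network has cascade-proof capacity exactly $bN/H_N$. For all
sufficiently large $N$, the path $P_N$ and the star $K_{1,N-1}$ satisfy
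\[
 \Kc(P_N)\leq\frac{bN}{\ln N-1}
 <\frac{bN}{\ln N-\ln\ln N+4}\leq\Kc(K_{1,N-1}).
\]
The last bound also holds for the robust capacity of the star. It is achieved by
charging the hub the entire bill when she is active and dividing the bill
equally otherwise.
\end{proposition}

\begin{proof}
On the complete network, take $S=A$ in the proof of Lemma~\ref{lem:lottery}.
Every responsibility is one, so the left side of \eqref{eq:weighted-loss} equals
$\Lambda$. Also $\Gamma\geq\Lambda H_N/N$. The rest of that proof applies
whenever $C>bN/H_N$, and Proposition~\ref{prop:equal} gives equality.

On the path, list the members of the target from left to right and pair
consecutive members. Let $S$ contain the heavier member of each pair and the
last member if she is unpaired. A component of $S\cup A_x$ is a consecutive run
in the list. If it contains both members of a pair, both belong to $A_x$. Only
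its two end members can therefore lie outside $A_x$. The set $S$ has weight at
least $\Lambda/2$ and at most $m=\lceil N/2\rceil$ members. Hence
\eqref{eq:last-group} holds with $\alpha=2$ and $\beta=2m/H_m$. For large $N$,
\[
 \alpha+\beta\leq2+\frac{N+1}{\ln(N/2)}\leq\frac N{\ln N-1}.
\]

On the star, use the stated rule, assume $C\geq b$, and put
$j=\lfloor C/b\rfloor$. For a set $B$ with $k$ leaves, define
\[
 \Phi(B)=
 \begin{cases}
 -CH_k,&\text{if the hub is not in }B,\\
 bk-CH_{\min\{k,j\}}-2C,&\text{if the hub is in }B.
 \end{cases}
\]
We verify condition (b) of Lemma~\ref{lem:potential}, with weight one for leaves
and weight two for the hub. Without the hub, a leaf's increment of $\Phi$ is
$-C/k$, and she pays at most $C/k$ at any superset. With the hub, her increment
is at most $b$, and her gain at any superset is $b$. Since $C/l<b$ for $l>j$,
the hub's increment is at most $2bk-2C$. Her gain at any superset is at least
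$bk-C$.

Without the hub, $\Phi\leq0$. With the hub, $\Phi$ starts at $-2C$, does not
rise until $k=j$, and rises strictly thereafter. Thus $V$ is the unique
maximizer if $\Phi(V)>0$. Because $H_j\leq1+\ln(C/b)$, it suffices that
$C[\ln(C/b)+3]<b(N-1)$. For large $N$, this holds at
$C=bN/(\ln N-\ln\ln N+4)$.
\end{proof}

\subsection{Social welfare and the financing gap}
\label{subsec:welfare}

Full participation creates a gross social benefit of $bN^2$. It uniquely
maximizes the sum of payoffs whenever $C<bN^2$.

\begin{corollary}[A vanishing financeable share]
\label{cor:welfare}
On every connected network,
\[
 \frac{\max\{\Kc(G),\Kr(G)\}}{bN^2}\leq\frac{H_N+1}N .
\]
Fix $x\in(0,1)$ and let $C=xbN^2$. For all sufficiently large $N$, provision
unravels on every connected network, although full participation is efficient.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:cascade} with $m=1$ and Theorem~\ref{thm:general}.
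\end{proof}

For $x<1/4$, the same bill can be sustained in a strict Nash equilibrium on the
path \citep{Angulo2026}. Strict individual incentives therefore do not protect
the good against these perturbations.

\section{Discussion and conclusion}
\label{sec:discussion}

Nash capacity depends on the loss that each player would cause by leaving alone.
The capacities studied here also depend on what happens to the last players who
remain. A rule can choose which of them pays, but it cannot reduce their total
bill, and a small group produces little on any network. This is why architecture
and unequal charges have no first-order effect in Theorem~\ref{thm:cascade}. An
institution that wants protection against cascades loses almost nothing by
dividing the bill equally, and it can do so without a map of the network. It
also gives up almost no cascade-proof capacity by adding redundant links.

The results have three limits. First, both tests range over all small
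perturbations, including long chains of doubt about what others have heard. They
measure what an institution can guarantee, and a particular group with better
information may finance more. Second, our positive results concern perturbations
with committed types. The original definition of \citet{KajiiMorris1997} allows
arbitrary rare payoffs. Our unraveling results hold under that definition too,
since it includes our perturbations. Third, the full bill is due whenever anyone
is active. An outside guarantee for small groups, or a commitment to cancel the
service and refund contributions \citep{BagnoliLipman1989}, changes this
assumption.

We have not determined the robust capacity of every network. In general,
Theorem~\ref{thm:general} places it between $bN/H_N$ and $bN(H_N+1)$. Whether
some network allows an equilibrium to stop unraveling well above $bN/\ln N$
remains open. The path does not, and no network can robustly finance a fixed
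share of the social benefit as the group grows.

\appendix

\section{Proof of the sharp unraveling threshold}
\label{app:chordal}

\subsection{The charges of the last team}

Fix $q\in(0,1)$ and put $h=1-q$. Let $S$ be a set of players with strategies
$s_i:\mathbb Z\to[0,1]$. Give them independent offsets with
$\Pr(d_i=x)=hq^x$ for $x=0,1,\ldots$. In state $\theta$, player $i$ is active
with probability
\[
 p_i(\theta)=\sum_{x\geq0}hq^xs_i(\theta+x).
\]
Let $S_\theta$ contain each $i\in S$ independently with probability
$p_i(\theta)$, and put $\mu(\theta)=\sum_{i\in S}p_i(\theta)$. Suppose that
nobody outside $S$ is active. The expected charge of player $i$ if she is
active, given the state and given her type, is respectively
\[
 e_i(\theta)=\E\,c_i(S_\theta\cup\{i\}),
 \qquad
 \kappa_i(t)=\sum_{x\geq0}hq^xe_i(t-x).
\]
The next lemma assumes no monotonicity of strategies or charges.

\begin{lemma}[Some active type pays heavily]
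\label{lem:team}
Let $m\geq1$ and $0<a<C/4$ satisfy
\begin{equation}
 am<qC\ln\frac C{4a}.
 \label{eq:team-condition}
\end{equation}
There is a positive integer $T$, depending only on $m,a,q,C$, with the following
property. Suppose that $|S|\leq m$, that every $s_i$ vanishes on the negative
integers, and that $s_i(0)>0$ for some $i\in S$. Then, under every rule, there
are $i\in S$ and $t\leq T$ with $s_i(t)>0$ and $\kappa_i(t)>a$.
\end{lemma}

\begin{proof}
Choose an integer $n>2Cm/(h^2a)$ with $Cq^n\leq a$, and put $T=2n$. Suppose, to
the contrary, that $\kappa_i(t)\leq a$ whenever $t\leq T$ and $s_i(t)>0$.

\emph{Step 1: an account for each player.} Define $D_i(t)=p_i(t)\kappa_i(t)$.
The recursions
\[
 p_i(t-1)=hs_i(t-1)+qp_i(t),
 \qquad
 \kappa_i(t)=he_i(t)+q\kappa_i(t-1)
\]
give
\begin{equation}
 D_i(t)-D_i(t-1)=h\bigl[p_i(t)e_i(t)-s_i(t-1)\kappa_i(t-1)\bigr].
 \label{eq:account}
\end{equation}
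The account can thus fall only immediately after an active type. For
$t\leq0$ we have $p_i(t)=q^{-t}p_i(0)$, so $D_i(t)$ and $\mu(t)$ tend to zero
geometrically as $t\to-\infty$.

We claim that $D_i(t)\leq a$ for $t\leq n$. If player $i$ has an active type in
$[t,2n]$, let $u$ be the first. Then \eqref{eq:account} gives
$D_i(t)\leq D_i(u)\leq\kappa_i(u)\leq a$. If she has none, then
$p_i(t)\leq q^n$ and $D_i(t)\leq Cq^n\leq a$.

\emph{Step 2: the sum of the accounts.} Independence and budget balance give
\[
 \sum_ip_i(\theta)e_i(\theta)=C\Pr(S_\theta\ne\varnothing)
 \geq C\bigl(1-e^{-\mu(\theta)}\bigr)\geq\frac{C\mu(\theta)}{1+\mu(\theta)}.
\]
For $t\leq n$, our supposition and the definition of $p_i$ give
\[
 \sum_{u<t}s_i(u)\kappa_i(u)\leq a\sum_{u\leq t}s_i(u)
 \leq a\sum_{\theta\leq t}p_i(\theta).
\]
Put $\psi(x)=Cx/(1+x)-ax$. Summing \eqref{eq:account} over types and players,
and using Step 1 and $\kappa_i\leq C$, we obtain
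\begin{equation}
 Y(t):=h\sum_{\theta\leq t}\psi(\mu(\theta))
 \leq\sum_iD_i(t)\leq\min\{am,\,C\mu(t)\}
 \qquad(t\leq n).
 \label{eq:shortfall}
\end{equation}
Let $M=C/(2a)-1>1$. On $[0,M]$ we have $\psi(x)\geq ax$.

\emph{Step 3: expected activity must exceed $M$.} Suppose that
$\mu(\theta)\leq M$ for all $\theta\leq n$. Choose $i$ with $s_i(0)>0$. She pays
$C$ when alone, so for $\theta\leq0$,
\[
 e_i(\theta)\geq C(1-\mu(\theta))\geq C(1-\mu(0)).
\]
Hence $a\geq\kappa_i(0)\geq C(1-\mu(0))$, and $\mu(0)\geq1/2$. All terms of
$Y(n)$ are nonnegative, so $Y(t)\geq ha/2$ for $0\leq t\leq n$. By
\eqref{eq:shortfall}, $\mu(t)\geq ha/(2C)$ for these $t$. It follows that
$Y(n)\geq nh^2a^2/(2C)>am$, contrary to \eqref{eq:shortfall}.

\emph{Step 4: reaching $M$ is too expensive.} Let $t+1\leq n$ be the first state
at which $\mu$ exceeds $M$. The function $F(x)=C\ln(1+x)-ax$ is concave, is
increasing on $[0,M]$, and satisfies $xF'(x)=\psi(x)$. The recursion for $p_i$
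gives $\mu(\theta+1)\leq\mu(\theta)/q$. Thus, for $\theta\leq t$,
\[
 F\bigl(\min\{\mu(\theta+1),M\}\bigr)-F(\mu(\theta))
 \leq F'(\mu(\theta))\,\frac hq\,\mu(\theta)=\frac hq\,\psi(\mu(\theta)).
\]
Summing over $\theta\leq t$ gives $qF(M)\leq Y(t)\leq am$. However,
\[
 F(M)\geq C\ln\frac C{2a}-\frac C2\geq C\ln\frac C{4a},
\]
which contradicts \eqref{eq:team-condition}.
\end{proof}

\subsection{Responsibilities outside the last team}

The vertices of a chordal graph can be labeled $1,\ldots,N$ so that the
lower-labeled neighbors of each vertex form a clique
\citep{FulkersonGross1965}. Fix such a labeling, and call the higher-labeled
neighbors of $v$ her \emph{children}. If the largest clique has $\omega$
members, each player is a child of at most $\omega-1$ others. Coloring greedily
in label order divides $V$ into at most $\omega$ independent sets, that is, sets
with no internal links.

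\begin{lemma}[Small responsibilities]
\label{lem:children}
Let $S$ be an independent set in a chordal graph labeled as above, let
$v\notin S$, and let $v\in A\subseteq S\cup\{1,\ldots,v\}$. Then $r_v(A)$ is at
most one plus the number of children of $v$ in $S$.
\end{lemma}

\begin{proof}
Let $U$ consist of $v$ and her children in $A$. These children belong to $S$.
Suppose that $x\in A\setminus U$ has a neighbor in $U$. If that neighbor is $v$,
then $x<v$. If it is a child $u$, then $x\notin S$ by independence, so $x<v<u$.
Both $x$ and $v$ are then lower-labeled neighbors of $u$, so they are adjacent.
In either case $x$ belongs to the clique of lower-labeled neighbors of $v$.

Any path through $U$ between two vertices of $A\setminus U$ can therefore be
rerouted within this clique. Deleting $U$ from a largest component of $A$ leaves
a connected or empty set. Hence $L(A\setminus\{v\})\geq L(A)-|U|$.
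\end{proof}

\subsection{The perturbation}

\begin{proof}[Proof of Theorem~\ref{thm:chordal}]
Put
\[
 \ell=\ln N,\qquad q=1-\frac1\ell,\qquad
 m=\left\lceil\frac N{\omega\ell^2}\right\rceil,\qquad
 a=b\omega(\ell^2+3\ell).
\]
All estimates below hold for $N\geq N_0$, uniformly in
$1\leq\omega\leq\sqrt N$. The hypothesis gives $C>bN/\ell$, so
$C/(4a)\geq N/(8\omega\ell^3)>1$. Also $am\leq bN(1+4/\ell)$, whereas
\begin{align*}
 qC\ln\frac C{4a}
 &\geq bN\left(1-\frac1\ell\right)
 \frac{\ln(N/\omega)-3\ln\ell-\ln8}{\ln(N/\omega)-4\ln\ell}\\
 &\geq bN\left(1-\frac1\ell\right)\left(1+\frac{\ln\ell-\ln8}\ell\right)
 >bN\left(1+\frac4\ell\right).
\end{align*}
Thus \eqref{eq:team-condition} holds. Let $T$ be given by Lemma~\ref{lem:team}.

In the chordal case, split the color classes into at most $N/m+\omega$
\emph{teams}, each an independent set with at most $m$ members. In the complete
case, use any labeling, split $V$ into at most $N/m+1$ teams of size at most
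$m$, and declare that nobody has children. Every responsibility is then one, so
the conclusion of Lemma~\ref{lem:children} still holds. In both cases,
responsibilities are at most one at every subset of a team.

Players with many children may have large responsibilities. We offset these by
sometimes leaving such a player alone with the bill. Define weights $w_v\geq0$,
from $v=N$ down to $v=1$, by
\begin{equation}
 Cw_v=b\sum_{u\text{ a child of }v}(1+w_u).
 \label{eq:alone}
\end{equation}
Their sum $W$ satisfies $CW\leq b\omega(N+W)$. Since $b\omega\leq C/2$, we get
$W\leq2b\omega N/C\leq2\omega\ell$.

Draw a \emph{last set} $S$ from the lottery that gives weight one to each team
and, as a separate outcome, weight $w_v$ to each singleton $\{v\}$. Its total
weight $Z$ satisfies
\begin{equation}
 b(Z+1)\leq b(\omega\ell^2+\omega+2\omega\ell+1)\leq a.
 \label{eq:total-weight}
\end{equation}
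Give the members of $S$ independent geometric offsets as in
Lemma~\ref{lem:team}, and give each $v\notin S$ the offset $-(T+1)v$. Apply
Lemma~\ref{lem:ladder} to this distribution with $\eta=b/Z$. The resulting
finite $\varepsilon$-perturbation does not depend on the rule.

Suppose that some equilibrium under some rule has activity. Shift the labels of
types so that the lowest active type, over all players, is $0$. Consider a
player $v$ and a type $t\leq T$ with $s_v(t)>0$. We bound $\gamma_v(t)$ by
conditioning on the outcome of the lottery.
\begin{itemize}
\item If the outcome is her team, every nonmember has a negative type and is
inactive. Her expected gain is at most $b-\kappa_v(t)$, with $\kappa_v$ computed
for her team.
\item If the outcome is her singleton, she is alone and her gain is $b-C$.
\item In every other outcome, $v\notin S$, and each nonmember with a label above
$v$ has a negative type. By Lemma~\ref{lem:children} and nonnegativity of
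charges, her gain is at most $b$ plus $b$ times the number of her children in
$S$.
\end{itemize}
A child $u$ belongs to $S$ in outcomes of total weight $1+w_u$. Weighting the
three cases and using \eqref{eq:alone},
\[
 Z\gamma_v(t)\leq bZ-\kappa_v(t)-Cw_v
 +b\sum_{u\text{ a child of }v}(1+w_u)=bZ-\kappa_v(t).
\]
Lemma~\ref{lem:ladder} gives $Z\gamma_v(t)\geq-b$. By \eqref{eq:total-weight},
$\kappa_v(t)\leq a$.

This holds for every active type $t\leq T$ of every player. It contradicts
Lemma~\ref{lem:team} for a team that contains a player whose type $0$ is active.
Hence provision unravels. Proposition~\ref{prop:equal} supplies the matching
lower bound when $\ln\omega=o(\ln N)$.
\end{proof}

\end{document}
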